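\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\hb}[1]{\widehat{\mathbf{#1}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cl}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{A direct Fast Diagonalization solver for Isogeometric\\
linear elasticity on unions of boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fast Diagonalization method does not apply to the isogeometric matrix of
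linear elasticity, not even on a cube, and the block-diagonal approximation used
in its place deteriorates for nearly incompressible materials. We show that the
full Galerkin matrix can be inverted directly, at nearly linear cost, on a
conforming union of a fixed number of three-dimensional boxes. The knot vectors
consist of a fixed number of uniform pieces, inside which the splines have maximal
smoothness. With $n$ unknowns per direction and relative backward error $\epsilon$,
the setup takes $n^3\log^{O(1)}(n/\epsilon)$ exact arithmetic operations and each
solve takes $O(n^3\log n)+n^2\log^{O(1)}(n/\epsilon)$, with constants that are
polynomial in the degree. In the static case these bounds are independent of the
aspect ratios and of the Lam\'e coefficients, which may jump between boxes. For a
homogeneous material they are also uniform in the frequency, with or without
absorption, under a resolution condition that is met with a fixed number of
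unknowns per wavelength and a logarithmic degree. For homogeneous static problems
on $C^1$, patchwise smooth images of such domains, with fixed degree and
quasi-uniform meshes, we obtain a preconditioner with condition number
$O(1+h^2\lambda/\mu)$.
\vskip 1mm
\noindent\textbf{Keywords:} Isogeometric Analysis, Fast Diagonalization, direct
solvers, nearly incompressible elasticity, elastic waves.
\end{abstract}

\section{Introduction}

Isogeometric Analysis (IgA) \cite{HCB} discretizes a partial differential equation
with the splines that describe its domain. Splines of high degree and smoothness
are very accurate, but they lead to linear systems that are expensive to solve. One
of the most effective remedies is the Fast Diagonalization (FD) method \cite{LRT},
brought to IgA in \cite{ST}, which inverts a matrix with Sylvester-like structure
through univariate changes of basis.

This paper deals with three-dimensional linear elasticity. It starts from the domain
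decomposition method of Bosy, Montardini, Sangalli and Tani \cite{BMST}, who compare
exact local solvers with inexact ones based on FD and find the exact ones far slower.
Their inexact solvers keep only the diagonal blocks of the elasticity matrix. This
looks unavoidable even on a cube, since the other blocks contain mixed derivatives
and the three univariate matrices involved have no common eigenbasis. The price is a
dependence on the ratio $\lambda/\mu$ of the Lam\'e coefficients and on the Korn
constant, and a restriction to coercive problems.

We show that on box-shaped patches this price need not be paid. The whole
multi-patch Galerkin matrix admits a direct solver whose leading cost per solve is
that of an FD method based on the fast Fourier transform (FFT). More precisely, let
the number of patches be fixed, and let each knot vector consist of a bounded number
of uniform pieces with simple interior knots. If there are $N\simeq n^3$ unknowns,
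Theorem~\ref{thm:main} gives a solver with relative backward error $\epsilon$ whose
setup costs $N\log^{O(1)}(N/\epsilon)$, up to a power of the degree. For static
problems the bound holds for all patchwise constant Lam\'e coefficients and all
aspect ratios. For time-harmonic problems it is uniform in the frequency, provided
that the waves are resolved and the squared wavenumbers are commensurable. The second
condition always holds for a homogeneous material. No absorption or non-trapping
condition is needed. If a forward error is prescribed, the condition number enters
the cost only through its logarithm. Theorem~\ref{thm:geo} uses the solver as a
preconditioner for homogeneous static problems on $C^1$, patchwise smooth
deformations of these domains. For fixed degree and quasi-uniform meshes, it replaces
the factor $\lambda/\mu$ by $1+h^2\lambda/\mu$.

Our approach rests on three observations. First, in a suitable Fourier-type basis the
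matrix is block-diagonal up to terms attached to faces and edges. This leaves a dense
capacitance system with $O(n^2)$ unknowns. Second, outside the propagating range the
determinant of the discrete Lam\'e symbol can be written without cancellation, which
gives separable approximations whose rank does not depend on $\lambda/\mu$. Third, in
the propagating range the capacitance matrix has small off-diagonal ranks if its
unknowns are clustered by their squared wave vector rather than by position.
Conversion between pressure and shear waves shifts the squared wave vector, so we
cluster modulo the difference of the two squared wavenumbers. Numerical dispersion
destroys the exact form of this structure, but only in thin layers, which we keep
uncompressed.

FD-based solvers have been developed further for discontinuous Galerkin couplings
\cite{MSSTT} and in low-rank, FFT-based form \cite{MST1,MST2}. These are iterative
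methods for scalar or compressible problems. Nearly incompressible materials are
usually treated by changing to a mixed discretization \cite{PS}. For spectral
elements, interface unknowns are expressed in univariate eigenbases in \cite{HSF,BF}.
The direct solver of \cite{BF} has a setup cost $O(n^6)$, and its authors explain why
it does not extend to the coupled elasticity operator. Nested dissection \cite{George}
and the capacitance matrix method \cite{BDGG} do apply to our problem, again at cost
$O(n^6)=O(N^2)$. Rank bounds for hierarchical matrices in physical space deteriorate
with the ellipticity ratio \cite{BH}, and the ranks must grow with the frequency
\cite{EZ}. Butterfly compression reaches a nearly linear cost for wave problems under
rank assumptions supported by experiments \cite{LGCL}. We know of no earlier solver
for the matrix considered here with a proven nearly linear cost that is uniform in
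$\lambda/\mu$ or in the frequency.

Several of our tools are classical: capacitance matrices \cite{BDGG}, spline symbols
\cite{GMPSS}, and the recursive inversion of matrices with nested low-rank blocks
\cite{MR,GYM}. The idea of seeking such blocks after a Fourier transform comes from
superfast Toeplitz solvers \cite{MRT,CGSXZ}.

Section~\ref{sec:prel} describes the spline spaces and the domains, and
Section~\ref{sec:model} the model problem. The solver and the main theorem are
presented in Section~\ref{sec:solver}, and the proof is completed in
Section~\ref{sec:cap}. Section~\ref{sec:geo} treats curved domains, and
Section~\ref{sec:con} discusses the limits of the results.

\section{Preliminaries}\label{sec:prel}

\subsection{B-splines}

We consider spaces $\mathcal S$ of continuous, complex-valued splines of degree
$p\ge1$ on a bounded interval, with an open knot vector and the usual B-spline basis
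\cite{deBoor}. All univariate spaces have dimension at most $n$ and satisfy the
following assumption.

\begin{ass}\label{ass:knots}
The interval is the union of at most $b$ \emph{pieces}, whose endpoints are knots.
Each piece is divided into knot spans of equal length by simple knots.
\end{ass}

Uniform splines of maximal smoothness have $b=1$. There is no relation between the
mesh-sizes of different pieces, so the assumption also covers meshes graded towards
the endpoints in $O(\log n)$ steps. We write $r:=bp$.

\subsection{Multi-patch domains}

Let $\overline\Omega\subset\mathbb R^3$ be the union of the closures of $J$ disjoint
open boxes $\Omega^{(k)}=I_1^{(k)}\times I_2^{(k)}\times I_3^{(k)}$. Two closed boxes
are disjoint or meet in a common vertex, a whole common edge or a whole common face.
Each interval $I_l^{(k)}$ carries a spline space $\mathcal S_l^{(k)}$, and patches
that share an edge have the same space along it. We denote by $H_k$ the longest edge
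of $\Omega^{(k)}$, and by $h_k$ and $\underline h_k$ its longest and shortest
non-empty knot spans.

The boundary is split into $\partial\Omega_D$ and $\partial\Omega_N$. Both are unions
of patch faces, and either may be empty. The discrete space is
\[
\mathcal V_h:=\Big\{\vect v\in [C^0(\overline\Omega)]^3\ \Big|\
\vect v|_{\Omega^{(k)}}\in\big[\mathcal S_1^{(k)}\otimes\mathcal S_2^{(k)}\otimes
\mathcal S_3^{(k)}\big]^3\text{ for all }k,\quad
\vect v=\vect 0\text{ on }\partial\Omega_D\Big\}.
\]
Its dimension $N$ is of order $Jn^3$ when all univariate dimensions are of order $n$.

\section{Model problem and its discretization}\label{sec:model}

Let $\mu_k>0$, $\lambda_k\ge0$ and $\rho_k>0$ be the Lam\'e coefficients and the
density on $\Omega^{(k)}$, and let $\nabla^s$ be the symmetric gradient. We denote by
$\mb A$ the Galerkin matrix on $\mathcal V_h$ of
\begin{equation}\label{eq:form}
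a(\vect u,\vect v):=\sum_{k=1}^J\int_{\Omega^{(k)}}
\Big(2\mu_k\nabla^s\vect u:\nabla^s\overline{\vect v}
+\lambda_k(\nabla\cdot\vect u)(\nabla\cdot\overline{\vect v})
-\omega^2\rho_k\,\vect u\cdot\overline{\vect v}\Big)
-\ii\int_{\partial\Omega_N}\vect\alpha\vect u\cdot\overline{\vect v}.
\end{equation}
Here $\omega^2$ is a real number of either sign. The matrix $\vect\alpha$ is real,
symmetric, positive semidefinite and constant on each face. It vanishes on
traction-free faces and models an absorbing condition otherwise. We set
\[
\gamma_k:=\frac{\lambda_k+\mu_k}{\mu_k}\ge1,\qquad
\sigma_k^S:=\frac{\omega^2\rho_k}{\mu_k},\qquad
\sigma_k^P:=\frac{\omega^2\rho_k}{\lambda_k+2\mu_k}=\frac{\sigma_k^S}{1+\gamma_k}.
\]
For $\omega^2>0$ the last two quantities are the squared shear and pressure
wavenumbers.

\begin{ass}\label{ass:comm}
If $\omega^2>0$, we are given $\Delta>0$ and $q\ge1$ such that the $2J$ numbers
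$\sigma_k^S,\sigma_k^P$ are congruent to each other modulo $\Delta$ and do not exceed
$q\Delta$. If $\omega^2\le0$, nothing is required, and we put $\Delta=q=1$.
\end{ass}

For a homogeneous material the assumption holds with $\Delta=\sigma^S-\sigma^P$ and
$q=2$, whatever the frequency and the Lam\'e coefficients. It also holds for several
materials whose squared wave speeds have rational ratios. Then $q$ depends on these
ratios, but not on $\omega$.

The resolution of the waves is measured by
\begin{equation}\label{eq:Theta}
\Theta:=\max_k\ \sqrt{\gamma_k\sigma_k^S}\;H_k
\left(\frac{\sqrt{\sigma_k^S}\,h_k}{2}\right)^{p}\quad\text{if }\omega^2>0,
\qquad \Theta:=0\quad\text{if }\omega^2\le0 .
\end{equation}
A bound on $\Theta$ is analogous to the conditions that ensure quasi-optimality for
the Helmholtz equation \cite{MS}. In particular, $\Theta\le1$ if there are at least
$2\pi$ knot spans per shear wavelength and
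$p\ge\log_2\big(\sqrt{\gamma_k\sigma_k^S}\,H_k\big)$ for all $k$.

Let $\mb M$ be the mass matrix weighted by the density, and put
$\|\mb E\|_{\mb M}:=\|\mb M^{-1/2}\mb E\mb M^{-1/2}\|_2$. This norm of a sesquilinear
form does not depend on the basis of $\mathcal V_h$. Errors are measured relative to
the scale of the problem, that is, to a given number
\[
\Lambda\ \ge\ \max\Big\{\|\mb A\|_{\mb M},\ |\omega^2|,\
\max_k\frac{\lambda_k+2\mu_k}{\rho_k\underline h_k^2}\Big\}.
\]

\section{The direct solver}\label{sec:solver}

We count operations in exact arithmetic. The input consists of the knot vectors and
the coefficients, and $\mb A$ is never assembled. In this section and the next, all
constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a union of boxes as in Section~\ref{sec:prel}, and let
Assumptions~\ref{ass:knots} and~\ref{ass:comm} hold. For $0<\epsilon\le1/2$ put
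\[
L:=\log(Jn/\epsilon),\qquad \beta:=q\,(1+\Theta)\,b^3p^2L^5 .
\]
A deterministic algorithm constructs, in $O(\beta^3J^3n^3)$ operations, a
representation of $(\mb A+\mb E)^{-1}$ for a matrix $\mb E$ such that $\mb A+\mb E$ is
invertible and
\[
\|\mb E\|_{\mb M}\le\epsilon\Lambda .
\]
The representation consists of $O(Jn^3+\beta^2J^2n^2)$ numbers. Applying it to a vector
in the B-spline basis takes
\[
O\big((bp+\log n)\,Jn^3+\beta^2J^2n^2\big)
\]
operations.
\end{theorem}

If $\mb A$ is invertible, $\mb A\mb u=\mb f$ and $(\mb A+\mb E)\widetilde{\mb u}=\mb f$,
then $\mb u-\widetilde{\mb u}=\mb A^{-1}\mb E\widetilde{\mb u}$. Hence
\[
\|\mb M^{1/2}(\mb u-\widetilde{\mb u})\|_2\le
\epsilon\,\mathcal K\,\|\mb M^{1/2}\widetilde{\mb u}\|_2,
\qquad \mathcal K:=\Lambda\,\|\mb M^{1/2}\mb A^{-1}\mb M^{1/2}\|_2 .
\]
A prescribed forward error therefore costs only a power of $\log\mathcal K$, also for
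thin bodies and near resonances.

\subsection{Univariate modal basis}

Let $M$, $C$ and $K$ be the matrices on $\mathcal S$ of the forms $\int v\overline w$,
$\int v'\overline w$ and $\int v'\overline w'$. They can be diagonalized together up
to terms of small rank.

\begin{lemma}\label{l:basis}
In $O(pn^3)$ operations one can construct a basis
$\{\psi_i\}_{i\in\mathcal M}\cup\{\phi_i\}_{i\in\mathcal B}$ of $\mathcal S$, with
$\#\mathcal B\le2r$, that has the following properties.
\begin{enumerate}
\item[(i)] The $\psi_i$ are orthonormal in $L^2$, orthogonal to the $\phi_i$, and zero
at both endpoints. One $\phi_i$ equals $1$ at the left endpoint, another equals $1$ at
the right endpoint, and all other endpoint values are zero.
\item[(ii)] There are real numbers $\xi_i$, $e_i\ge0$ and $d_i=\xi_i^2+e_i$, for
$i\in\mathcal M$, such that
\begin{equation}\label{eq:uni}
M=\diag(1)+Y\Gamma_MY^*,\qquad C=\diag(\ii\xi_i)+Y\Gamma_CY^*,\qquad
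K=\diag(d_i)+Y\Gamma_KY^* .
\end{equation}
The diagonal parts are zero on $\mathcal B$. The matrix $Y$ has $O(\min\{r,n\})$
columns, which are the unit vectors of $\mathcal B$ and some vectors supported on
$\mathcal M$.
\item[(iii)] Each $i\in\mathcal M$ belongs to a piece, of length $H'$ and mesh-size
$h'$, and has a wavenumber $\nu_i\in(2\pi/H')\mathbb Z$ with $|\nu_i|h'\le\pi$. The
wavenumbers of one piece are distinct, and
\[
e_i\le14\,\nu_i^2(\nu_ih'/\pi)^{2p},\qquad
0\le d_i-\nu_i^2\le4\,\nu_i^2(\nu_ih'/\pi)^{2p}.
\]
\item[(iv)] The change to the B-spline basis and its adjoint cost $O(n(r+\log n))$
operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a piece with $n'>p$ knot spans, and let $\mathcal T$ be the $n'$-dimensional
space of periodic $C^{p-1}$ splines on it. For
$\nu\in(2\pi/H')\mathbb Z\cap(-\pi/h',\pi/h']$, let $\chi_\nu\in\mathcal T$ be the
$L^2$-normalized spline whose $j$-th B-spline coefficient is proportional to
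$\exp(\ii\nu jh')$. Its Fourier series contains only the frequencies
$\nu^{(j)}:=\nu+2\pi j/h'$, $j\in\mathbb Z$. These sets are disjoint for different
$\nu$, so the $\chi_\nu$ diagonalize all three forms on $\mathcal T$.

The function $\chi_0$ is constant. For $\nu\ne0$ the squared moduli $w_j$ of the
normalized Fourier coefficients are proportional to $|\nu^{(j)}|^{-2p-2}$ and have sum
$1$. The diagonal entries are $1$, $\ii\xi$ and $d$, where $\xi=\sum_jw_j\nu^{(j)}$ and
$d=\sum_jw_j|\nu^{(j)}|^2$. Thus $e=d-\xi^2$ is a variance, and
$0\le e\le\sum_jw_j|\nu^{(j)}-\nu|^2$. For $j\neq0$ we have
$|\nu^{(j)}|\ge\pi|j|/h'\ge|\nu|$ and $w_j\le|\nu/\nu^{(j)}|^{2p+2}$, whence
\[
\sum_{j\ne0}w_j|\nu^{(j)}|^2\le\frac{\pi^2}{3}\,\nu^2(\nu h'/\pi)^{2p}.
\]
Since $|\nu^{(j)}-\nu|\le2|\nu^{(j)}|$, the bounds in (iii) follow.

The $n'-p$ B-splines with $p+2$ distinct knots in the closed piece span a space
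$\mathcal T^0$, which is a subspace of both $\mathcal S$ and $\mathcal T$. Select
$n'-p$ of the functions $\chi_\nu$. Their span and $\mathcal T^0$ both have codimension
$p$ in $\mathcal T$. So there is a unitary map $W$ of $\mathcal T$ that takes the first
space onto the second and fixes their intersection, and $W-I$ has rank at most $2p$.
We take the images $W\chi_\nu$ of the selected functions, for all such pieces, as the
$\psi_i$.

The dimension of $\mathcal S$ exceeds the number of knot spans by at most $bp$. The
orthogonal complement of the $\psi_i$ therefore has dimension at most $2bp$. Since the
$\psi_i$ vanish at the endpoints, this complement has a basis as in (i). The three
matrices differ from the diagonal parts in \eqref{eq:uni} by matrices of rank $O(r)$.
We obtain (ii) by choosing linearly independent columns of the stated form whose span
contains the ranges of these remainders and of their adjoints. Finally, the change of
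basis consists of the maps $W$, a scaling and an FFT on each piece, and at most $2r$
dense columns.
\end{proof}

We use the same basis wherever the same space occurs. Indices in $\mathcal M$ are
called \emph{modal}. A modal index of $\mathcal S_l^{(k)}$ is \emph{low} on patch $k$
if $d_i<2\sigma_k^S$, and \emph{high} otherwise. There are no low indices when
$\omega^2\le0$. A low index has $\nu_i^2<2\sigma_k^S$, so Lemma~\ref{l:basis}(iii) and
\eqref{eq:Theta} give
\begin{equation}\label{eq:low}
\gamma_ke_i<\delta_k\quad\text{and}\quad 0\le d_i-\nu_i^2<\delta_k
\quad\text{for low }i,\qquad\text{where }\ \delta_k:=\frac{30(1+\Theta)^2}{H_k^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:range}
d_i<50/\underline h_k^2\quad\text{for all modal }i,\qquad \sigma_k^S\le n^2\delta_k .
\end{equation}
For the last bound, use $H_k\le nh_k$ if $\sigma_k^Sh_k^2\le4$, and
$\Theta^2\ge\sigma_k^SH_k^2$ otherwise.

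To avoid ties, we increase each $e_i$, and $d_i$ with it, so that the $d_i$ of any one
space become distinct modulo $\Delta$. The increments can be arbitrarily small. We
take them so small that \eqref{eq:low} and \eqref{eq:range} remain true and the matrix
$\mb A'$ built from the modified $K$ satisfies
$\|\mb A'-\mb A\|_{\mb M}\le\epsilon\Lambda/4$.

\subsection{Splitting of the system matrix}

By Lemma~\ref{l:basis}(i), the tensor products of the new basis functions glue across
patches exactly as B-splines do. They form a basis of $\mathcal V_h$, in which all
matrices are written until the end of Section~\ref{sec:cap}. The change $\vect\Psi$ to
the B-spline basis acts patch by patch, and both $\vect\Psi$ and $\vect\Psi^*$ cost
$O((r+\log n)Jn^3)$.

A basis function is of \emph{interior}, \emph{face} or \emph{wirebasket} type if it has
three, two, or fewer modal indices. The three types are mutually orthogonal, so
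$\mb M=\mb M_I\oplus\mb M_F\oplus\mb M_W$. There are $O(r^2Jn)$ wirebasket functions.
We also use the following terms.
\begin{itemize}
\item A \emph{mode} is a patch together with a modal index in each direction. It
carries three unknowns, one per component.
\item A \emph{fibre} in direction $l$ is a patch together with modal indices in the
two other directions. It carries all basis functions with these indices, which are of
interior or face type.
\item A \emph{slice} is a patch together with a modal index in one direction. It
contains the fibres that have this index. They form two families, one for each of the
remaining directions.
\end{itemize}
There are at most $3Jn$ slices. Each contains at most $2n$ fibres, and each fibre lies
in two slices. Two fibres \emph{cross} if they belong to different families of one
slice. They then share exactly one mode, and distinct fibres share no mode otherwise.
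Fibres that continue each other across patch interfaces form a \emph{chain}. The matrix
$\mb M_F$ is block-diagonal, with one block of order $O(rJ)$ for each chain.

For a fibre $f$ of patch $k$ in direction $l$, let $\mb P_f$ be the matrix whose $O(r)$
columns are obtained by placing a column of $Y_l^{(k)}$ on the fibre, in one of the
three components. Entries that belong to Dirichlet unknowns are discarded. Let $\mb P$
collect the columns of all $\mb P_f$. Products with $\mb P$ and $\mb P^*$ cost
$O(rJn^3)$. For a square matrix we write $\imag\mb X:=(\mb X-\mb X^*)/(2\ii)$.

\begin{lemma}\label{l:split}
We have
\begin{equation}\label{eq:split}
\mb A'=\mb A_I+\mb P\mb D\mb P^*+\mb Z\mb W\mb Z^*,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(i)] $\mb A_I$ acts only on interior unknowns and has one $3\times3$ block per
mode. If a mode of patch $k$ has the values $\xi_l,e_l,d_l$ in direction $l$, its block
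is
\[
\mu_k\Big[(t-\sigma_k^S)I+\gamma_k\big(\vect\xi\vect\xi^T+\diag(e_1,e_2,e_3)\big)\Big],
\qquad t:=d_1+d_2+d_3,\quad \vect\xi:=(\xi_1,\xi_2,\xi_3)^T .
\]
\item[(ii)] $\mb D$ has one diagonal block $\mb D_f$ per fibre, and
$\imag(\mb P_f\mb D_f\mb P_f^*)\le0$.
\item[(iii)] $\mb Z=[\,\mb P\vect\Xi,\ \mb I_W]$, where $\mb I_W$ consists of the unit
vectors of the wirebasket, and $\vect\Xi$ has $O(r^2Jn)$ columns and $O(r^3Jn^2)$
nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
On one patch, the volume part of \eqref{eq:form} for a trial function $u$ in component
$l'$ and a test function $v$ in component $l$ is
\[
\delta_{ll'}\int(\mu_k\nabla u\cdot\nabla\overline v-\omega^2\rho_ku\overline v)
+\lambda_k\int\partial_{l'}u\,\partial_l\overline v
+\mu_k\int\partial_lu\,\partial_{l'}\overline v .
\]
This is a sum of Kronecker products of $M$, $K$, $C$ and $C^*$. Insert \eqref{eq:uni},
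using the adjoint splitting for $C^*$, and expand. In the boundary terms, the factor
given by endpoint evaluation has the form $Y\Gamma Y^*$, and we count it as a
remainder.

The products of three diagonal parts give (i). A product with exactly one remainder is
a sum of terms $\mb P_f(\cdot)\mb P_f^*$. The volume terms on one fibre have a
Hermitian sum, because their list is closed under taking adjoints. The boundary terms
on one fibre are $-\ii$ times positive semidefinite matrices. This gives (ii).

A product with two remainders has its range, and that of its adjoint, in the span of
vectors with factors $y$, $y'$ and a modal unit vector, where $y$ and $y'$ are columns
of the matrices $Y$. If $y$ or $y'$ is supported on $\mathcal M$, such a vector is a
combination of at most $n$ columns of $\mb P$. Otherwise it is supported on the
wirebasket. With three remainders, the vectors have factors $y,y',y''$. If two of these
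are supported on $\mathcal M$, the vector is a combination of at most $n^2$ columns of
$\mb P$. Otherwise it is again supported on the wirebasket. There are $O(r^2Jn)$
vectors of the first kind and $O(r^2J\min\{r,n\})$ of the second, which gives (iii).
\end{proof}

\subsection{Reduction to a capacitance system}

We add a damping of the size of the tolerance, which rules out singular pivots. Put
$\eta:=\epsilon\Lambda/2$. The blocks of $\mb A_I-\ii\eta\mb M_I$ on patch $k$ are
$\mu_kG$, where
\begin{equation}\label{eq:G}
G:=(t-\zeta)I+\gamma_k\big(\vect\xi\vect\xi^T+\diag(e_1,e_2,e_3)\big),\qquad
\zeta:=\sigma_k^S+\ii\eta_k,\qquad \eta_k:=\eta\rho_k/\mu_k .
\end{equation}
In Section~\ref{sec:symbol} we choose matrices $\widetilde G$ such that
\begin{equation}\label{eq:Gtilde}
\|\widetilde G-G\|_2\le\eta_k/2\qquad\text{for every mode.}
\end{equation}
Given these, we define
\[
\mb A_0:=\diag(\mu_k\widetilde G)\oplus(-\ii\eta\mb M_F)\oplus(-\ii\eta\mb M_W),\qquad
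\mb A_1:=\mb A_0+\mb P\mb D\mb P^*,\qquad
\mb A+\mb E:=\mb A_1+\mb Z\mb W\mb Z^* .
\]
By \eqref{eq:split} and \eqref{eq:Gtilde}, $\mb A+\mb E$ differs from
$\mb A'-\ii\eta\mb M$ by at most $\eta/2$ in the norm $\|\cdot\|_{\mb M}$. Hence
\begin{equation}\label{eq:diss}
\|\mb E\|_{\mb M}\le\tfrac14\epsilon\Lambda+\tfrac32\eta=\epsilon\Lambda,\qquad
\imag\mb X\le-\tfrac\eta2\,\mb M\quad\text{for }\mb X=\mb A_0,\ \mb A_1,\ \mb A+\mb E .
\end{equation}
In particular these three matrices are invertible. The \emph{capacitance matrix} is
\[
\mb S:=\mb I+\mb D\mb F,\qquad \mb F:=\mb P^*\mb A_0^{-1}\mb P .
\]
For a set $\cl$ of fibres, a subscript $\cl$ denotes the restriction to the unknowns
that index the columns of $\mb P_f$, $f\in\cl$. We have
\begin{equation}\label{eq:pivot}
\det\mb S_\cl=\det(\mb A_0+\mb P_\cl\mb D_\cl\mb P_\cl^*)/\det\mb A_0\ne0,
\end{equation}
since the matrix in the numerator has a negative definite imaginary part by
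Lemma~\ref{l:split}(ii). The columns of $\mb P$ vanish on the wirebasket, so the
Woodbury formula gives
\begin{equation}\label{eq:wood}
\mb A_1^{-1}=\mb A_0^{-1}-\mb A_0^{-1}\mb P\mb S^{-1}\mb D\mb P^*\mb A_0^{-1},\qquad
\mb Z^*\mb A_1^{-1}\mb Z=\big(\vect\Xi^*\mb F\mb S^{-1}\vect\Xi\big)\oplus
(-\ii\eta\mb M_W)^{-1}.
\end{equation}
A second use of the same formula shows that Algorithm~\ref{alg} returns
$(\mb A+\mb E)^{-1}\mb f$ in the B-spline basis.

\begin{algorithm}[H]
\caption{Direct solver}\label{alg}
\begin{algorithmic}[1]
\State Compute $\mb y=\mb A_1^{-1}\vect\Psi^*\mb f$ by \eqref{eq:wood}.
\State Compute
$\mb z=(\mb I+\mb W\mb Z^*\mb A_1^{-1}\mb Z)^{-1}\mb W\mb Z^*\mb y$ with a stored dense
factorization.
\State Return $\vect\Psi(\mb y-\mb A_1^{-1}\mb Z\mb z)$.
\end{algorithmic}
\end{algorithm}

\section{Solving the capacitance system}\label{sec:cap}

A dense factorization of $\mb S$ would cost of the order of $n^6$ operations. In this
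section we reduce this to $n^3$, up to logarithms.

\subsection{Approximation of the symbol}\label{sec:symbol}

We fix a patch and drop the index $k$, except in $\eta_k$. The determinant of
\eqref{eq:G} is
\begin{equation}\label{eq:det}
Q:=\det G=g_1g_2g_3\,(1+s_1+s_2+s_3),\qquad
g_l:=t-\zeta+\gamma e_l,\qquad s_l:=\gamma\xi_l^2/g_l .
\end{equation}
We group the modes into product sets on which $Q$ is almost constant. The construction
uses a small absolute constant $c_0$ and a large one $C_0$.

Put $x_0:=c_0\eta_k/\gamma$. Divide $[0,\infty)$ into the classes $[0,x_0)$ and
$[x_0(1+c_0)^j,x_0(1+c_0)^{j+1})$, $j\ge0$. Two modal indices of the same direction lie
in the same \emph{band} if their values of $\xi^2$ are in the same class, their values
of $e$ are in the same class, and they are both low or both high. By \eqref{eq:range}
and $\gamma/(\eta_k\underline h^2)\le2/\epsilon$, there are $O(L^2)$ bands in each
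direction.

A \emph{dyadic interval} is a set $2^j\delta\,[i,i+1)$ with integers $j\ge0$ and $i$. A
\emph{dyadic cube} is a product of three dyadic intervals of equal length, in the space
of the variables $(d_1,d_2,d_3)$. Let
\[
\varrho(t):=\min\{|t-\sigma^S|,\ |t-\sigma^P|\}.
\]
A dyadic cube of side $\ell$ is \emph{regular} if $\varrho(d_1+d_2+d_3)\ge C_0\ell$ on
it. Each regular cube lies in a unique maximal one.

A \emph{cell} is either a product of three bands that are not all low, or the set of
modes with three low indices whose values $(d_1,d_2,d_3)$ lie in a given maximal
regular cube. The cells are disjoint. The modes that belong to no cell are called
\emph{resonant}.

\begin{lemma}\label{l:det}
For suitable absolute constants $c_0$ and $C_0$, the determinants $Q,Q'$ of any two
modes in one cell satisfy $|Q'/Q-1|\le1/2$.
\end{lemma}

\begin{proof}
Consider first a product of bands. Some $d_l$ is at least $2\sigma^S$, so
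$t-\sigma^S\ge t/2$. Therefore $\operatorname{Re}g_l\ge t/2+\gamma e_l$ and
$\imag g_l=-\eta_k$. It follows that the $s_l$ lie in the closed first quadrant, and
\begin{equation}\label{eq:nocancel}
\sqrt2\,|g_l|\ge t/2+\gamma e_l+\eta_k,\qquad
\sqrt2\,|1+s_1+s_2+s_3|\ge1+|s_1|+|s_2|+|s_3| .
\end{equation}
If $x$ is one of the six variables $\xi_l^2,e_l$, then
$|x'-x|\le c_0(x+\eta_k/\gamma)$. Since $\gamma\ge1$, we get
\[
|g_l'-g_l|\le c_0(t+\gamma e_l+7\eta_k)\le10c_0|g_l| .
\]
Together with $|g_l|\ge\eta_k$, this gives $|s_l'-s_l|=O(c_0)(1+|s_l|)$. By
\eqref{eq:nocancel}, each of the four factors in \eqref{eq:det} changes by a relative
amount $O(c_0)$.

Now consider a mode with three low indices in a regular cube of side $\ell\ge\delta$.
Write $g_l=(t-\zeta)(1+\theta_l)$. By \eqref{eq:low},
$|\theta_l|\le\delta/|t-\sigma^S|\le1/C_0\le1/2$. Substituting $\xi_l^2=d_l-e_l$ in
\eqref{eq:det}, we find
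\[
Q=(t-\zeta)^2\prod_{l=1}^3(1+\theta_l)\;\big[(1+\gamma)t-\zeta-\gamma R\big],\qquad
R:=\sum_{l=1}^3\frac{e_l+d_l\theta_l}{1+\theta_l}.
\]
From $\sigma^P\le\sigma^S-\sigma^P$ we obtain $t\le|t-\sigma^S|+2|t-\sigma^P|$, and so
\[
|R|\le2\Big(3\delta+\frac{t\,\delta}{|t-\sigma^S|}\Big)
\le8\delta+\frac{4\delta\,|t-\sigma^P|}{|t-\sigma^S|}\le\frac{12}{C_0}\,|t-\sigma^P| .
\]
Since $|(1+\gamma)t-\zeta|\ge(1+\gamma)|t-\sigma^P|$, we conclude that
\[
Q=(1+\gamma)\,(t-\zeta)^2\Big(t-\frac{\zeta}{1+\gamma}\Big)\big(1+O(1/C_0)\big).
\]
On the cube, the linear factors have modulus at least $C_0\ell$, while $t$ varies by at
most $3\ell$. Hence $Q'/Q=1+O(1/C_0)$.
\end{proof}

\begin{lemma}\label{l:poly}
In $O(LJn^3)$ operations one can compute matrices $\widetilde G$ that satisfy
\eqref{eq:Gtilde} and such that, on each cell, the entries of $\widetilde G^{-1}$ are
polynomials in $(\xi_1,e_1,\xi_2,e_2,\xi_3,e_3)$ of degree at most $6j_0$, where
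$j_0=O(L)$.
\end{lemma}

\begin{proof}
For resonant modes put $\widetilde G:=G$. In each cell, let $Q_*$ be the determinant of
one of its modes, and put
\[
\widetilde G^{-1}:=\frac{\adj G}{Q_*}\sum_{j<j_0}\Big(1-\frac{Q}{Q_*}\Big)^j
=\Big[1-\Big(1-\frac{Q}{Q_*}\Big)^{j_0}\Big]G^{-1}.
\]
The entries of $G$ have degree at most $2$, which gives the bound on the degree. By
Lemma~\ref{l:det}, $\|\widetilde G-G\|_2\le2^{1-j_0}\|G\|_2$. By \eqref{eq:range} and
the definition of $\Lambda$, we have $\|G\|_2=O(\Lambda\rho/\mu)=O(\eta_k/\epsilon)$.
So $j_0=O(\log(1/\epsilon))$ is enough. To find the cell of a mode with three low
indices we test $O(L)$ cubes, again by \eqref{eq:range}.
\end{proof}

\subsection{Clustering of the fibres}

Let $\mathbb T:=\mathbb R/\Delta\mathbb Z$ and $\sigma_*:=\sigma_1^S$. To a fibre in
direction $l$ we attach a point $z\in\mathbb T^3$. In the two directions other than
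$l$, its coordinates are the values $d_i$ of the indices of the fibre. The $l$-th
coordinate is determined by
\[
z_1+z_2+z_3=\sigma_*\pmod\Delta .
\]
All fibres of a chain have the same point.

Let $d_\tau$ be the value of the index that defines the slice $\tau$. List the residues
of all $d_\tau$ in $[0,\Delta)$ in increasing order, with repetitions. Repeat the last
entry until the list has length $2^{m_*}$, where $m_*:=\lceil\log_2(3Jn)\rceil$. On
level $m=0,\dots,m_*$, cut $\mathbb T$ at the entries with numbers $1+j2^{m_*-m}$. This
gives at most $2^m$ arcs, which we take closed on the left and open on the right. Each
arc splits into at most two on the next level.

A \emph{cluster} of level $m$ is the set, if non-empty, of all fibres whose points lie
in a given product of three arcs of that level. The clusters form a tree with $O(L)$
levels. Its root contains all fibres, and each cluster has at most eight children. Let
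$n_\cl$ be the number of slices that contain a fibre of the cluster $\cl$.

\begin{lemma}\label{l:count}
On every level, $\sum_\cl n_\cl^2=O(J^2n^2)$ and $\sum_\cl n_\cl^3=O(J^3n^3)$. A leaf
$\cl$ contains at most $2n_\cl$ fibres.
\end{lemma}

\begin{proof}
At most $3J$ slices have any given residue, because the $d_i$ of one space are distinct
modulo $\Delta$. An arc of level $m$ contains fewer than $2^{m_*-m}\le6Jn2^{-m}$
entries that differ from its left endpoint. A slice that meets $\cl$ has its residue in
one of the three arcs of $\cl$. Thus
\[
n_\cl\le9J+18Jn2^{-m}.
\]
The fibres of a slice $\tau$ with fixed third index have points
$(x,\sigma_*-d_\tau-x,d_\tau)$, $x\in\mathbb T$. Along this circle the product of arcs
changes at no more than $2^{m+1}$ values of $x$. The same holds for the other slices.
So a slice meets at most $\min\{2^{m+2},2n\}$ clusters, and
\[
\sum_\cl n_\cl\le3Jn\min\{2^{m+2},2n\}.
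\]
The product of the two bounds is $O(J^2n^2)$, and one more factor $n_\cl=O(Jn)$ gives
the second estimate. On the last level each arc contains a single residue. Each family
of a slice then has at most one fibre in a given leaf.
\end{proof}

\subsection{Rank estimates}

If $\cl$ is not a leaf, a hat denotes the block-diagonal matrix, or the stacked vector,
formed from the corresponding objects of its children.

\begin{lemma}\label{l:nested}
There are matrices $\mb U_\cl$ with $O(\beta n_\cl/L)$ columns, and matrices
$\mb T_\cl$ and $\mb B_\cl$, such that
\begin{equation}\label{eq:nested}
\mb U_\cl=\hb U\,\mb T_\cl,\qquad \mb F_\cl=\hb F+\hb U\,\mb B_\cl\hb U^*
\end{equation}
for every cluster that is not a leaf. These matrices, and $\mb F_\cl$ for the leaves,
can be computed in $O(\beta^3J^3n^3)$ operations.
\end{lemma}

\begin{proof}
The face block of $\mb A_0^{-1}$ couples only fibres of one chain, and these lie in the
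same leaf. Different clusters are therefore coupled only through crossing fibres.

Fix a slice $\tau$ that meets $\cl$, and one of its families. By symmetry we may assume
that $\tau$ has a fixed third index and that the family runs in direction $2$. Its
fibres $f_i$ are numbered by their first index $i$, and the crossing fibres $f_j'$ by
their second index $j$. Let $\widetilde G_{ij}$ belong to the common mode. The entries
of $\mb F$ in the rows of $f_i$ and the columns of $f_j'$ are
\begin{equation}\label{eq:entry}
\mu^{-1}\ \overline{y_2(j)}\ \big[\widetilde G_{ij}^{-1}\big]_{cc'}\ y_1(i).
\end{equation}
Here the row is specified by a component $c$ and a column $y_2$ of $Y_2$, and the
column by a component $c'$ and a column $y_1$ of $Y_1$.

\emph{Step 1: distance from the resonances.} Let $\omega^2>0$, and let
$A_1\times A_2\times A_3$ be the product of arcs that defines $\cl$. Consider the
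periodic set
\[
E_\cl:=\{x\in\mathbb R\ |\ x\in A_1\text{ and }\sigma_*-d_\tau-x\in A_2
\ \text{ modulo }\Delta\},
\]
which has at most four boundary points per period. We have $f_i\in\cl$ if and only if
$d_i\in E_\cl$. By Assumption~\ref{ass:comm}, for both $\sigma=\sigma^S$ and
$\sigma=\sigma^P$ we have $f_j'\in\cl$ if and only if $\sigma-d_\tau-d_j\in E_\cl$.
Consequently
\begin{equation}\label{eq:key}
\varrho(d_i+d_j+d_\tau)\ge\dist(d_i,\mathbb R\setminus E_\cl)
\qquad\text{if }f_i\in\cl\text{ and }f_j'\notin\cl .
\end{equation}

Let $\overline\ell$ be the smallest dyadic length that is at least $2\sigma^S$. Call a
dyadic interval $I$ \emph{admissible} if $|I|=\delta$, or if $|I|\le\overline\ell$ and
$\dist(I,\mathbb R\setminus E_\cl)\ge(C_0+3)|I|$. For each low $i$ with $f_i\in\cl$,
take the largest admissible interval that contains $d_i$. Let $\mathcal I_\cl$ be the
set of these intervals; they are disjoint. If $I\in\mathcal I_\cl$ is shorter than
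$\overline\ell$, its parent is not admissible, so $I$ lies within $O(|I|)$ of a
boundary point of $E_\cl$. This point has modulus $O(\sigma^S)=O(q\Delta)$. Hence
$\mathcal I_\cl$ contains $O(q)$ intervals of each length. By \eqref{eq:range} there
are $O(L)$ lengths.

\emph{Step 2: the spaces.} Let $\mathcal X_\cl$ be the space of functions on
$\{i\,|\,f_i\in\cl\}$ spanned by
\begin{enumerate}
\item[(a)] polynomials of degree at most $6j_0$ in $(\xi_i,e_i)$, multiplied by the
indicator of a band;
\item[(b)] the same polynomials, multiplied by the indicator of
$\{i\text{ low}\,|\,d_i\in I\}$, where $I\in\mathcal I_\cl$ and $|I|>\delta$;
\item[(c)] all functions supported on $\{i\text{ low}\,|\,d_i\in I\}$, where
$I\in\mathcal I_\cl$ and $|I|=\delta$.
\end{enumerate}
Only (a) is present if $\omega^2\le0$. For a set in (c), \eqref{eq:low} confines
$\nu_i^2$ to an interval of length $2\delta$, and hence $|\nu_i|$ to an interval of
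length at most $\sqrt{2\delta}$. By Lemma~\ref{l:basis}(iii), the set has
$O(b(1+H\sqrt\delta))=O(b(1+\Theta))$ elements. Thus
\[
\dim\mathcal X_\cl=O\big(L^4+qL^3+qb(1+\Theta)\big).
\]
If $\cl'$ is a child of $\cl$ that meets $\tau$, then $E_{\cl'}\subset E_\cl$. Every
interval of $\mathcal I_{\cl'}$ therefore lies in an interval of $\mathcal I_\cl$, and
functions in $\mathcal X_\cl$ restrict to functions in $\mathcal X_{\cl'}$.

We claim that $i\mapsto[\widetilde G_{ij}^{-1}]_{cc'}$ belongs to $\mathcal X_\cl$
whenever $f_j'\notin\cl$. Let $i$ range over a band. If this band, or $j$, or the index
of $\tau$ is high, the modes lie in one cell, and Lemma~\ref{l:poly} gives a function of
type (a). Otherwise all three indices are low, and we consider the low $i$ with $d_i$ in
one interval $I\in\mathcal I_\cl$. If $|I|=\delta$, we get a function of type (c). If
$|I|>\delta$, the points $(d_i,d_j,d_\tau)$ lie in one dyadic cube of side $|I|$. By
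\eqref{eq:key}, $\varrho\ge(C_0+3)|I|$ at these points, so the cube is regular. The
modes again lie in one cell, and we get a function of type (b). This proves the claim.

\emph{Step 3: the matrices.} Consider the vectors supported on the fibres
$f_i\in\cl$ that, for each fixed $(c,y_2)$, are sums of functions $y_1(i)g(i)$ with
$g\in\mathcal X_\cl$ and $y_1$ a column of $Y_1$. They form a space of dimension
$O(r^2\dim\mathcal X_\cl)=O(\beta/L)$. By \eqref{eq:entry} and the claim, it contains
the restriction to these fibres of every column of $\mb F$ that belongs to some
$f_j'\notin\cl$. The same is true for $\mb F^*$, since $\mathcal X_\cl$ is closed under
conjugation. Choose an orthonormal basis of this space, and let $\mb U_\cl$ collect
these bases for both families of all slices that meet $\cl$.

The restriction property gives the first identity in \eqref{eq:nested}. For the second,
take the block of $\mb F$ between one family of a slice in one child and the other
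family in another child. This block is unchanged when it is multiplied on each side by
the orthogonal projector onto the corresponding space. So the entries of $\mb T_\cl$
and $\mb B_\cl$ are obtained from inner products, slice by slice.

Orthonormalization and the computation of the $\mb T_\cl$ cost
$O(rJn^2(\beta/L)^2)$ per level. There are $O(r^2Jn^3)$ entries \eqref{eq:entry}. Each
is used in a single cluster and accounts for $O(\beta)$ operations. The remaining
entries of the leaf matrices are sums along one fibre, which cost $O(r^2Jn^3)$ in
total, and entries of $\mb M_F^{-1}$, which cost $O(r^3J^3n^2)$.
\end{proof}

\subsection{Fast algorithm}

Given \eqref{eq:nested}, the inversion follows the recursion of \cite{MR,GYM}. We
include it to show that \eqref{eq:pivot} is all it needs.

\begin{prop}\label{p:solve}
After a setup of $O(\beta^3J^3n^3)$ operations, products with $\mb S^{-1}$ and with
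$\mb F$ need $O(\beta^2J^2n^2)$ operations and storage.
\end{prop}

\begin{proof}
Put $\mb V_\cl:=\mb D_\cl\mb U_\cl$ and
$\mb N_\cl:=\mb U_\cl^*\mb S_\cl^{-1}\mb V_\cl$. By \eqref{eq:nested},
\[
\mb V_\cl=\hb V\mb T_\cl,\qquad \mb S_\cl=\hb S+\hb V\mb B_\cl\hb U^* .
\]
The determinant of $\mb I+\hb N\mb B_\cl$ equals $\det\mb S_\cl/\det\hb S$, which is
nonzero by \eqref{eq:pivot}. Let $\mb X_\cl:=(\mb I+\hb N\mb B_\cl)^{-1}$. From
$\hb U^*\hb S^{-1}\mb S_\cl=(\mb I+\hb N\mb B_\cl)\hb U^*$ we get
\begin{equation}\label{eq:rec}
\hb U^*\mb S_\cl^{-1}=\mb X_\cl\hb U^*\hb S^{-1},\qquad
\mb N_\cl=\mb T_\cl^*\mb X_\cl\hb N\mb T_\cl .
\end{equation}
The setup inverts $\mb S_\cl$ on the leaves, and then computes $\mb X_\cl$ and
$\mb N_\cl$ from the leaves to the root.

To solve $\mb S\mb x=\mb g$, we first compute
$\mb a_\cl:=\mb U_\cl^*\mb S_\cl^{-1}\mb g_\cl$. This is done directly on the leaves,
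and by $\mb a_\cl=\mb T_\cl^*\mb X_\cl\hb a$ elsewhere. We then descend the tree with
vectors $\mb b_\cl$ such that $\mb S_\cl\mb x_\cl=\mb g_\cl-\mb V_\cl\mb b_\cl$,
starting from zero at the root. By \eqref{eq:rec},
$\hb U^*\mb x_\cl=\mb X_\cl(\hb a-\hb N\mb T_\cl\mb b_\cl)$. So the children satisfy
the same relation with
\[
\hb b=\mb T_\cl\mb b_\cl+\mb B_\cl\mb X_\cl(\hb a-\hb N\mb T_\cl\mb b_\cl).
\]
On the leaves the relation gives $\mb x_\cl$.

To multiply by $\mb F$, we compute $\mb a_\cl:=\mb U_\cl^*\mb x_\cl=\mb T_\cl^*\hb a$
upwards and $\hb b=\mb T_\cl\mb b_\cl+\mb B_\cl\hb a$ downwards, again from zero at the
root. On the leaves, $(\mb F\mb x)_\cl=\mb F_\cl\mb x_\cl+\mb U_\cl\mb b_\cl$.

All matrices used at the cluster $\cl$ have $O(\beta n_\cl/L)$ rows and columns. For
the leaves this follows from the last statement of Lemma~\ref{l:count}. The setup is
cubic in this size, while the storage and the two products are quadratic. Summing over
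the $O(L)$ levels with Lemma~\ref{l:count} gives the result.
\end{proof}

We can now complete the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\widetilde G$ as in Lemma~\ref{l:poly}. By \eqref{eq:diss}, $\mb A+\mb E$ is
invertible and $\|\mb E\|_{\mb M}\le\epsilon\Lambda$. Inverting the blocks of $\mb A_0$
costs $O(r^6J^3n^3)$, and a product with $\mb A_0^{-1}$ then costs
$O(Jn^3+r^4J^2n^2)$. Note that $r^2\le\beta$.

By \eqref{eq:wood}, forming $\mb Z^*\mb A_1^{-1}\mb Z$ takes $O(r^2Jn)$ products with
$\mb S^{-1}$, $\mb F$ and $\vect\Xi^*$. Each costs $O(\beta^2J^2n^2)$, by
Proposition~\ref{p:solve} and Lemma~\ref{l:split}(iii). The dense matrix in Step~2 of
Algorithm~\ref{alg} has order $O(r^2Jn)$, and it is invertible because $\mb A_1$ and
$\mb A+\mb E$ are. The whole setup therefore costs $O(\beta^3J^3n^3)$.

Algorithm~\ref{alg} uses a bounded number of products with $\vect\Psi$, $\mb P$, their
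adjoints and the interior block of $\mb A_0^{-1}$. These cost $O((r+\log n)Jn^3)$ and
need $O(Jn^3)$ stored numbers. Everything else needs $O(\beta^2J^2n^2)$ operations and
storage.
\end{proof}

\begin{rmk}
The case $J=1$, $\omega^2\le0$ covers both the Dirichlet problems and the mass-shifted
Neumann problems of the exact preconditioner in \cite{BMST}. On box-shaped patches that
satisfy Assumption~\ref{ass:knots}, these local problems can thus be solved to any
accuracy at nearly linear cost. Used in this way, the solver has a cost that is linear
in the number of patches.
\end{rmk}

\section{Inclusion of the geometry}\label{sec:geo}

We now consider curved domains, with $\omega=0$, $\vect\alpha=0$, $\rho=1$ and constant
$\lambda$ and $\mu$. Let $\partial\Omega_D$ be non-empty. Let
$\mathcal F:\overline\Omega\to\overline{\Omega}_{\mathcal F}$ be a bi-Lipschitz $C^1$
map with positive Jacobian determinant, of class $W^{3,\infty}$ on each box. We assume
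that $\Omega$ and $\Omega_{\mathcal F}$ are connected Lipschitz domains, and that all
non-empty knot spans have length between $c_1h$ and $h$. Let $\mb A_{\mathcal F}$ be
the elasticity matrix on $\{\vect v\circ\mathcal F^{-1}\,|\,\vect v\in\mathcal V_h\}$.
In this section all matrices refer to the B-spline basis $\{B_i\}$.

The geometry enters through a pointwise version of the Piola transform. Let
$\Phi:=\adj(D\mathcal F)$, and let $\vect x_i$ be the Greville point of $B_i$. We define
\[
\Phi_h\Big(\sum_i\vect c_iB_i\Big):=\sum_i\Phi(\vect x_i)\,\vect c_iB_i .
\]
Since $\Phi$ is continuous, $\Phi_h$ maps $\mathcal V_h$ onto itself. Its matrix
$\vect\Phi$ is block-diagonal, with $3\times3$ blocks.

Let $\mb A$ be the matrix on the union of boxes $\Omega$, with $\lambda$ replaced by
$\lambda':=\min\{\lambda,\mu h^{-2}\}$. The inverse inequality and Korn's inequality
allow us to take $\Lambda$ with $\mathcal K\le Ch^{-4}$. We apply
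Theorem~\ref{thm:main} with $\epsilon$ a small multiple of $h^4$, so that
$\epsilon\mathcal K\le1/4$. Let $\mb X$ be the real part of the Hermitian part of
$(\mb A+\mb E)^{-1}$. The preconditioner is
\[
\mathcal P^{-1}:=\vect\Phi^{-1}\mb X\,\vect\Phi^{-T}.
\]

\begin{theorem}\label{thm:geo}
Under Assumption~\ref{ass:knots} and the assumptions of this section,
$\mathcal P^{-1}$ is symmetric positive definite and
\[
\kappa(\mathcal P^{-1}\mb A_{\mathcal F})\le C\Big(1+\frac{\lambda}{\mu}\,h^2\Big).
\]
Its setup costs at most $CN\log^{15}N$ operations and its application at most
$CN\log N$. The constant $C$ depends on $p$, $b$, $c_1$, $\mathcal F$, the boxes and
$\partial\Omega_D$, but not on $h$, $\lambda$ or $\mu$.
\end{theorem}

\begin{proof}
We first prove a discrete commutator estimate, in the spirit of \cite{Bertoluzza}:
\begin{equation}\label{eq:comm}
\|\Phi_h\vect v-\Phi\vect v\|_{H^1(\Omega)}\le Ch\,\|\vect v\|_{H^1(\Omega)}
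\qquad\forall\,\vect v=\textstyle\sum_i\vect c_iB_i\in\mathcal V_h .
\end{equation}
Let $T$ be an element, $\widetilde T$ its support extension within its patch, and
$\vect m$ the mean of $\vect v$ on $\widetilde T$. On $T$,
\[
\Phi_h\vect v-\Phi\vect v=\sum_i(\Phi(\vect x_i)-\Phi)B_i\,(\vect c_i-\vect m)
+\Big(\sum_i\Phi(\vect x_i)B_i-\Phi\Big)\vect m,
\]
where the sums include the Dirichlet indices, with $\vect c_i=\vect 0$. The local
stability of B-splines \cite{deBoor} and the Poincar\'e inequality give
$|\vect c_i-\vect m|\le Ch^{-1/2}|\vect v|_{H^1(\widetilde T)}$ for the B-splines that
do not vanish on $T$. The functions $(\Phi(\vect x_i)-\Phi)B_i$ are bounded in
$W^{1,\infty}(T)$. So the first sum has $H^1(T)$ norm at most
$Ch|\vect v|_{H^1(\widetilde T)}$. The map $g\mapsto\sum_ig(\vect x_i)B_i$ reproduces
affine functions, so the last bracket is $O(h)$ in $W^{1,\infty}(T)$. The second term
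thus has $H^1(T)$ norm at most $Ch\|\vect v\|_{L^2(\widetilde T)}$. Summing the squares
over all elements proves \eqref{eq:comm}.

The inverse of $\Phi_h$ is obtained by the same construction from $\Phi^{-1}$. Hence
$\|\Phi_h\vect v\|_{H^1}\simeq\|\vect v\|_{H^1}$, where $\simeq$ hides constants with
the same dependence as $C$. Let $\vect u=\vect v\circ\mathcal F^{-1}$, and let
$a_\lambda$ be the elasticity form on $\Omega_{\mathcal F}$. The Piola identity reads
$\nabla\cdot(\Phi\vect v)=\det(D\mathcal F)\,(\nabla\cdot\vect u)\circ\mathcal F$. We
use it, then \eqref{eq:comm} with $\lambda'h^2\le\mu$, and Korn's inequality on both
domains, to get
\[
a_{\lambda'}(\vect u,\vect u)
\simeq\mu\|\vect v\|_{H^1}^2+\lambda'\|\nabla\cdot(\Phi\vect v)\|_{L^2}^2
\simeq\mu\|\Phi_h\vect v\|_{H^1}^2+\lambda'\|\nabla\cdot(\Phi_h\vect v)\|_{L^2}^2
\simeq\mb v^*\vect\Phi^T\mb A\vect\Phi\,\mb v .
\]
Moreover, $a_{\lambda'}\le a_\lambda\le\max\{1,\lambda h^2/\mu\}\,a_{\lambda'}$.
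Finally, $\|\mb A^{-1/2}\mb E\mb A^{-1/2}\|_2\le\epsilon\mathcal K\le1/4$. Since $\mb A$
is real and symmetric, this implies $\|\mb A^{1/2}\mb X\mb A^{1/2}-\mb I\|_2\le1/3$. The
bound on the condition number follows.

The costs follow from Theorem~\ref{thm:main} with $L\le C\log N$. The adjoint of
Algorithm~\ref{alg}, which is needed for $\mb X$, is applied at the same cost by taking
the adjoints of its steps in reverse order.
\end{proof}

\begin{rmk}
For a fixed material, the bound becomes independent of $\lambda/\mu$ as $h\to0$. This
fails for the block-diagonal FD preconditioner, even on a clamped cube. There its
quadratic form is $\mu|\vect u|_{H^1}^2+(\lambda+\mu)\sum_l\|\partial_lu_l\|_{L^2}^2$.
This equals the elastic energy on fields with a single nonzero component, and exceeds
it by a factor of order $\lambda/\mu$ on a fixed smooth, compactly supported,
divergence-free field. So its condition number is at least of order $\lambda/\mu$ for
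all sufficiently small $h$.
\end{rmk}

\section{Conclusions}\label{sec:con}

We have shown that the Sylvester-like structure is not needed for a direct solver with
the asymptotic cost of an FFT-based FD method. On a fixed union of boxes with piecewise
uniform knots, the Galerkin matrix of linear elasticity can be inverted to a given
backward error at nearly linear cost. In the static case the cost does not depend on
the materials or on the aspect ratios. For resolved waves in a homogeneous or
commensurable medium it does not depend on the frequency.

The results have clear limits. The bounds are asymptotic and refer to exact arithmetic,
the powers of $p$ and of the logarithm in the setup are large, and we have not run
numerical experiments. The setup is cubic in the number of patches, so for many patches
the method is better suited as a subdomain solver. On curved domains we obtain only a
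preconditioner for static problems. It requires a $C^1$ parametrization, its bound is
uniform in $\lambda/\mu$ only up to order $h^{-2}$, and we have not tracked its
dependence on $p$. Our analysis gives no nearly linear bound for general knot vectors,
or for incommensurable materials at high frequency.

\begin{thebibliography}{99}

\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients. \emph{Numer. Math.}, 95, 2003.

\bibitem{Bertoluzza} S.~Bertoluzza. The discrete commutator property of approximation
spaces. \emph{C. R. Acad. Sci. Paris S\'er. I}, 329, 1999.

\bibitem{BMST} M.~Bosy, M.~Montardini, G.~Sangalli, and M.~Tani. A domain decomposition
method for isogeometric multi-patch problems with inexact local solvers.
\emph{Comput. Math. Appl.}, 80, 2020. arXiv:2001.09626.

\bibitem{BF} P.~D. Brubeck and P.~E. Farrell. A scalable and robust vertex-star
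relaxation for high-order FEM. \emph{SIAM J. Sci. Comput.}, 44, 2022. arXiv:2107.14758.

\bibitem{BDGG} B.~L. Buzbee, F.~W. Dorr, J.~A. George, and G.~H. Golub. The direct
solution of the discrete Poisson equation on irregular regions.
\emph{SIAM J. Numer. Anal.}, 8, 1971.

\bibitem{CGSXZ} S.~Chandrasekaran, M.~Gu, X.~Sun, J.~Xia, and J.~Zhu. A superfast
algorithm for Toeplitz systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.},
29, 2007.

\bibitem{deBoor} C.~de Boor. \emph{A Practical Guide to Splines}. Springer, revised
edition, 2001.

\bibitem{EZ} B.~Engquist and H.~Zhao. Approximate separability of the Green's function
of the Helmholtz equation in the high frequency limit. \emph{Comm. Pure Appl. Math.},
71, 2018.

\bibitem{GMPSS} C.~Garoni, C.~Manni, F.~Pelosi, S.~Serra-Capizzano, and H.~Speleers. On
the spectrum of stiffness matrices arising from isogeometric analysis.
\emph{Numer. Math.}, 127, 2014.

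\bibitem{George} A.~George. Nested dissection of a regular finite element mesh.
\emph{SIAM J. Numer. Anal.}, 10, 1973.

\bibitem{GYM} A.~Gillman, P.~M. Young, and P.-G. Martinsson. A direct solver with
$O(N)$ complexity for integral equations on one-dimensional domains.
\emph{Front. Math. China}, 7, 2012.

\bibitem{HCB} T.~J.~R. Hughes, J.~A. Cottrell, and Y.~Bazilevs. Isogeometric analysis:
CAD, finite elements, NURBS, exact geometry and mesh refinement.
\emph{Comput. Methods Appl. Mech. Engrg.}, 194, 2005.

\bibitem{HSF} I.~Huismann, J.~Stiller, and J.~Fr\"ohlich. Factorizing the factorization
-- a spectral-element solver for elliptic equations with linear operation count.
\emph{J. Comput. Phys.}, 346, 2017. arXiv:1601.08179.

\bibitem{LGCL} Y.~Liu, P.~Ghysels, L.~Claus, and X.~S. Li. Sparse approximate
multifrontal factorization with butterfly compression for high-frequency wave
equations. \emph{SIAM J. Sci. Comput.}, 43, 2021. arXiv:2007.00202.

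\bibitem{LRT} R.~E. Lynch, J.~R. Rice, and D.~H. Thomas. Direct solution of partial
difference equations by tensor product methods. \emph{Numer. Math.}, 6, 1964.

\bibitem{MR} P.-G. Martinsson and V.~Rokhlin. A fast direct solver for boundary
integral equations in two dimensions. \emph{J. Comput. Phys.}, 205, 2005.

\bibitem{MRT} P.-G. Martinsson, V.~Rokhlin, and M.~Tygert. A fast algorithm for the
inversion of general Toeplitz matrices. \emph{Comput. Math. Appl.}, 50, 2005.

\bibitem{MS} J.~M. Melenk and S.~Sauter. Wavenumber explicit convergence analysis for
Galerkin discretizations of the Helmholtz equation. \emph{SIAM J. Numer. Anal.}, 49,
2011.

\bibitem{MSSTT} M.~Montardini, G.~Sangalli, R.~Schneckenleitner, S.~Takacs, and
M.~Tani. A IETI-DP method for discontinuous Galerkin discretizations in isogeometric
analysis with inexact local solvers. arXiv:2206.08416, 2022.

\bibitem{MST1} M.~Montardini, G.~Sangalli, and M.~Tani. A low-rank isogeometric solver
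based on Tucker tensors. \emph{Comput. Methods Appl. Mech. Engrg.}, 417, 2023.

\bibitem{MST2} M.~Montardini, G.~Sangalli, and M.~Tani. A low-rank solver for
conforming multipatch isogeometric analysis. arXiv:2312.08736, 2023.

\bibitem{PS} L.~F. Pavarino and S.~Scacchi. Isogeometric block FETI-DP preconditioners
for the Stokes and mixed linear elasticity systems.
\emph{Comput. Methods Appl. Mech. Engrg.}, 310, 2016.

\bibitem{ST} G.~Sangalli and M.~Tani. Isogeometric preconditioners based on fast
solvers for the Sylvester equation. \emph{SIAM J. Sci. Comput.}, 38, 2016.

\end{thebibliography}

\end{document}
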